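\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\qAC}{\mathsf{qAC}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\DynFO}{\mathsf{DynFO}}
\newcommand{\FOLL}{\mathsf{FOLL}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\CGM}{\mathsf{CGM}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{The Cayley Membership Problem for Commutative Monoids\\
  is not in $\AC^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Given the multiplication table of a finite monoid, a subset $S$ and
  an element $g$, the \emph{Cayley membership problem} asks whether
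  $g$ is a product of elements of $S$. For commutative monoids it has
  polynomial-size circuits of depth $O(\log\log n)$. It also has
  quasipolynomial-size circuits of constant depth, so Parity does not
  reduce to it. We prove that polynomial size and constant depth
  cannot be had together. Our results are the following.
  \begin{enumerate}
  \item Polynomial-size AND/OR/NOT circuits for membership in the
    cyclic monoid $\{0,\ldots,n\}$, under addition truncated at $n$,
    need depth $\frac13\log^* n-O(1)$. The circuits may be nonuniform
    and may have the table built in.
  \item For every fixed $\varepsilon>0$, no dynamic $\AC^0$ algorithm
    for commutative monoids, deterministic or randomized, supports
    $n^\varepsilon$ insertions into $S$ per step, whatever
    preprocessing it is allowed.
  \item In contrast, for abelian groups, and for solvable groups of
    bounded derived length, there is a deterministic dynamic $\AC^0$
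    algorithm with polynomial-time preprocessing that supports
    arbitrarily many insertions and deletions per step.
  \end{enumerate}
  The lower bounds come from a switching argument whose random
  restrictions are built from random linear forms.
\end{abstract}

\section{Introduction}

This paper is about lower bounds for the \emph{Cayley membership
  problem}. The input is the multiplication table of a finite monoid
$M$, a set $S\subseteq M$ and an element $g\in M$, and the task is to
decide whether $g$ lies in the submonoid $\ang{S}$. As in
\cite{ADKSVV}, we write $\CGM$ for this problem, both for groups and
for monoids.

\paragraph*{\textbf{Background}}
For arbitrary semigroups the problem is $\NL$-complete \cite{JLL}.
Algebraic restrictions make it much easier. Barrington, Kadau, Lange
and McKenzie \cite{BKLM} placed the case of abelian groups in $\FOLL$,
the class given by uniform polynomial-size circuits of depth
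$O(\log\log n)$. Fleischer \cite{Fle} extended this bound to
commutative semigroups. It was then proved for nilpotent groups by
Collins, Grochow, Levet and Wei\ss{} \cite{CGLW}, and for all solvable
groups by Stober, Thumm and Wei\ss{} \cite{STW}.

\paragraph*{\textbf{The lack of lower bounds}}
Can the depth be made constant? To our knowledge, this has not been
ruled out for any of these restricted classes. One reason is that, for
groups and for commutative semigroups, the problem has constant-depth
circuits of quasipolynomial size \cite{Fle}. Hence there is no
$\AC^0$ reduction from Parity, and a lower bound proof has to tell
polynomial size from quasipolynomial size. Fleischer asked for a lower
bound in the group case, and suggested either a reduction from small
distance connectivity or a new switching lemma. Collins et al.\
\cite{CGLW} remarked that for groups not even depth two had been
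excluded. For recent bounds on Group Isomorphism at very small depth,
see \cite{GKL}.

\paragraph*{\textbf{Dynamic complexity}}
Arvind, Datta, Khan, Sharma, Vasudev and Vasudevan \cite{ADKSVV}
studied $\CGM$ in the dynamic model of Patnaik and Immerman \cite{PI}.
The table is preprocessed once, and then the set $S$ changes. They
answer queries in constant parallel time under $O(1)$ changes per step
for commutative monoids. For abelian groups they handle
$O(\log n/\log\log n)$ changes deterministically, and
polylogarithmically many with randomization.

Their work raises the question of how many changes per step are
possible. It also suggests a place to look for hardness: keep the
table fixed and let the generating set be the whole input.

\paragraph*{\textbf{The results of this paper}}\hfill{~}

\vspace{2mm}

Let $C_n$ be the monoid $\{0,1,\ldots,n\}$ with the operation
$\min(x+y,n)$. It is commutative and is generated by one element.
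Membership in $C_n$ is essentially the coin problem, or unbounded
Subset Sum, with the set of coins given as a bit vector.

$\bullet$ Polynomial-size circuits for membership in $C_n$ need depth
$\frac13\log^*n-O(1)$ (Theorem~\ref{thm:main}). So $\CGM$ for
commutative monoids is not in $\AC^0$, even nonuniformly. The same
holds for every pseudovariety of semigroups whose elements have
unbounded index (Corollary~\ref{cor:variety}).

$\bullet$ Behind this is a statement about sumsets. For all $c$ and $d$
there is a \emph{constant} $L$ such that, for large $m$, the sums of at
most $L$ elements of a set $S\subseteq[-m,m]$ cannot be listed in
depth $d$ and size $m^c$ (Theorem~\ref{thm:sumset}).

$\bullet$ For every fixed $\varepsilon>0$, commutative monoids admit no
$\DynAC^0$ algorithm that supports $n^\varepsilon$ insertions per
step, even with randomization and unlimited preprocessing
(Theorem~\ref{thm:dyn}).

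$\bullet$ For abelian groups, on the other hand, the bounds of
\cite{ADKSVV} on the number of changes can be dropped, and so can the
randomization. After polynomial-time preprocessing, $\ang{S}$ is
computable from $S$ in $\AC^0$. This extends to solvable groups of
bounded derived length (Theorem~\ref{thm:groups}).

We do not settle whether $\CGM$ for groups is in $\AC^0$. For
commutative monoids we leave open the gap between depth $\log^* n$ and
depth $\log\log n$, and the case of polylogarithmically many changes
per step.

\paragraph*{\textbf{The techniques used}}\hfill{~}

We use random restrictions, introduced by Furst, Saxe and Sipser
\cite{FSS} and by Ajtai \cite{Ajt}. From \cite{FSS} we take the
alternative between many disjoint terms and a small set of variables
meeting all terms. Problems with short witnesses have been separated
from $\AC^0$ before, notably small distance connectivity
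\cite{BIP,COST} and $k$-clique \cite{Ros} for slowly growing $k$. We
do not know a reduction from them. The natural encoding of $k$
independent consistency checks on $N$ values in one sum uses numbers
of magnitude $N^{\Omega(k)}$, and then the lower bound is lost.

Instead we design a restriction that reduces the sumset problem to a
smaller copy of itself. We read an integer as a pair $(x,y)$, where $x$
is a vector of $r$ small digits and $y$ is a residue modulo a prime
$q$. We put into $S$ the whole graph $y=p\cdot x$ of a random linear
form, and leave free one random point on each of a few translates of
this graph. There are $q^r$ linear forms, which is superpolynomial in
the number of variables. The main lemma turns this into a probability
bound: a fixed large set of pairs misses the graph with probability
below any prescribed inverse polynomial. This allows a union bound over
the entire circuit. Each restriction shortens the terms of the bottom
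gates by one literal, apart from a bounded set of variables.

The upper bounds use standard tools, namely characters of abelian groups
and Schreier's lemma.

\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:agree}
proves the lemma on linear forms, and Section~\ref{sec:restrict}
constructs the restriction. The static and dynamic lower bounds are in
Section~\ref{sec:lower}. Section~\ref{sec:groups} has the algorithms
for groups.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{\textbf{Complexity Classes}}
Circuits have AND and OR gates of unbounded fanin. Negations may occur
anywhere and count towards neither size nor depth. The size is the
number of gates. The class $\AC^0$ is given by circuits of polynomial
size and constant depth. No uniformity is assumed in the lower bounds.
Sets are given by their characteristic vectors. A boolean function is a
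\emph{$K$-junta} if it depends on at most $K$ variables. A \emph{term}
is a conjunction of literals on distinct variables, and a DNF is a
disjunction of terms. Logarithms are to base $2$.

\paragraph*{\textbf{The parallel dynamic complexity model}}
A $\DynAC^0$ algorithm for $\CGM$ keeps polynomially many bits of data.
These are initialized from the table, with $S=\emptyset$. In each step
the algorithm receives a batch of insertions and deletions, and an
$\AC^0$ circuit updates the data. Membership queries are answered by an
$\AC^0$ circuit as well. A batch may be given by characteristic vectors
or by lists in which repetitions are allowed. A randomized algorithm
must answer each query correctly with probability at least $2/3$. The
uniform deterministic version of this model is $\DynFO$ with
precomputation.

\paragraph*{\textbf{Sumsets}}
Let $V_m=\{s\in\Z : 0<|s|\le m\}$. For $S\subseteq\Z$, let
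$\Sigma_k(S)$ be the set of sums of at most $k$ elements of $S$,
repetitions allowed. We identify each $s\in V_m$ with the boolean
variable that says whether $s\in S$.

We will use the Cauchy--Davenport theorem \cite{TV}: if $q$ is prime
and $X,Y\subseteq\F_q$ are nonempty, then
$|X+Y|\ge\min(q,|X|+|Y|-1)$.

\section{An Agreement Lemma for Random Linear Forms}\label{sec:agree}

Throughout this section $b\ge2^{16}$ is an odd integer, $\kappa\ge1$ is
an integer, and $q\ge b^{7\kappa}$ is a prime. Let
\[
I=\Bigl\{-\tfrac{b-1}2,\ldots,\tfrac{b-1}2\Bigr\},\qquad
U=I^r\times\F_q,\qquad
H_p=\{(x,\,p\cdot x): x\in I^r\}\quad\text{for } p\in\F_q^r .
\]
We will show that, for suitable $r$, a large subset of $U$ misses $H_p$
for at most a $b^{-\kappa r}$ fraction of the vectors $p$. The size of
$U$ will be at most $b^{2r}$, while $\kappa$ is arbitrary.

\paragraph{\textbf{A potential function}}
The proof reveals $p$ one coordinate at a time. Each coordinate merges
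$b$ subsets of $\F_q$ into one, after translating them. We measure
progress with a function of the set sizes. Put
$\delta=b^{-4\kappa-3}$ and $\gamma=\delta^2/6$, and let
\[
\varphi(s)=s\cdot b^{\,s/(\gamma q)}\cdot\frac{q}{q-s}
\quad\text{for }0\le s<q,\qquad \varphi(q)=\infty .
\]
Each of the three factors is increasing. They detect growth of small,
medium and large sets, respectively. Note that $\varphi(s)/s$ is
increasing and at least $1$ for $s\ge1$, and that $\delta q\ge1$.

\begin{lemma}\label{lem:merge}
  Let $A_i$, for $i\in I$, be proper subsets of $\F_q$. Let
  $z\in\F_q$ be uniformly random, and let
  $A(z)=\bigcup_{i\in I}(A_i-iz)$. With probability at least
  $1-b^2\delta$,
  \begin{equation}\label{eq:merge}
    \varphi(|A(z)|)\ \ge\ \frac12\sum_{i\in I}\varphi(|A_i|).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $A_i$ and $A_j$, with $i\ne j$, be the largest and second largest
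  sets, of sizes $s\ge s'$. We may assume $s>0$. We always have
  $|A(z)|\ge s$.

  \emph{Small sets: $s\le\delta q$.} Let
  $T=\sum_k|A_k|\le b\delta q$. Distinct $k,l\in I$ are distinct modulo
  $q$, so the expected size of $(A_k-kz)\cap(A_l-lz)$ is $|A_k||A_l|/q$.
  The sum of these intersection sizes over unordered pairs has
  expectation at most $T^2/(2q)\le b\delta T/2$. By Markov's inequality
  it exceeds $T/2$ with probability at most $b\delta$. When it does
  not, $|A(z)|\ge T/2$, and so
  \[
  \varphi(|A(z)|)\ge\frac{\varphi(s)}{s}\cdot\frac T2
  \ge\frac12\sum_k\varphi(|A_k|).
  \]

  From now on let $s>\delta q$. If $\varphi(s')\le\varphi(s)/b$, the sum
  in \eqref{eq:merge} is at most $2\varphi(s)$, and \eqref{eq:merge}
  holds for every $z$. So assume $\varphi(s')>\varphi(s)/b$. Then each
  factor of $\varphi(s')$ exceeds $1/b$ times the same factor of
  $\varphi(s)$. This gives
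  \[
  s-s'<\gamma q\qquad\text{and}\qquad q-s'<b(q-s).
  \]
  It suffices to show that $\varphi(|A(z)|)\ge b\,\varphi(s)$ with the
  stated probability. We use that $|A(z)|\ge|A_i\cup(A_j+u)|$, where
  $u=(i-j)z$ is uniform in $\F_q$.

  \emph{Large sets: $s\ge(1-\delta)q$.} The complement of
  $A_i\cup(A_j+u)$ has expected size $(q-s)(q-s')/q\le b\delta(q-s)$.
  With probability at least $1-b^2\delta$ its size is at most
  $(q-s)/b$. In that case the third factor of $\varphi$ grows by a
  factor of at least $b$.

  \emph{Medium sets: $\delta q<s<(1-\delta)q$.} Let
  \[
  Z=\{u\in\F_q: |A_i\cup(A_j+u)|<s+\gamma q\}.
  \]
  For $u\notin Z$ the second factor of $\varphi$ grows by a factor of at
  least $b$. So it is enough to prove $|Z|\le2\delta q$. Suppose not.

  For $u\in Z$ we have $|(A_j+u)\setminus A_i|<\gamma q$. Since
  $s-s'<\gamma q$, it follows that
  $|A_i\mathbin{\triangle}(A_j+u)|<3\gamma q$. The function
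  $\|v\|=|A_i\mathbin{\triangle}(A_i+v)|$ is subadditive, and the
  triangle inequality gives $\|u-u'\|<6\gamma q$ for all $u,u'\in Z$.
  Fix $u'\in Z$. As $|Z|-1\ge\delta q$, the Cauchy--Davenport theorem
  shows that every $v\in\F_q$ is a sum of $1/\delta$ elements of $Z-u'$.
  Hence $\|v\|<6\gamma q/\delta=\delta q$ for every $v$. But the average
  of $\|v\|$ is $2s(q-s)/q\ge2\delta(1-\delta)q\ge\delta q$, a
  contradiction.
\end{proof}

\paragraph{\textbf{Revealing the linear form}}
We now apply Lemma~\ref{lem:merge} once for each coordinate of $p$.

\begin{lemma}[Agreement lemma]\label{lem:agree}
  Suppose $r\ge b^{15\kappa}$ and $b^{7\kappa}\le q\le b^{r/32}$. Let
  $A\subseteq U$ with $|A|\ge b^{r/2}$. For uniformly random
  $p\in\F_q^r$,
  \[
  \Pr[A\cap H_p=\emptyset]\le b^{-\kappa r}.
  \]
\end{lemma}

\begin{proof}
  For $0\le a\le r$ and $v\in I^{r-a}$ define
  \[
  A^a_v=\Bigl\{y-\sum_{i\le a}p_ix_i\ :\ (x,y)\in A,\
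  (x_{a+1},\ldots,x_r)=v\Bigr\},\qquad
  \Phi_a=\sum_{v}\varphi(|A^a_v|).
  \]
  These depend only on $p_1,\ldots,p_a$, and
  \[
  A^a_v=\bigcup_{i\in I}\bigl(A^{a-1}_{(i,v)}-ip_a\bigr).
  \]
  We have $\Phi_0\ge|A|\ge b^{r/2}$. Also $\Phi_a\ge\Phi_{a-1}/b$,
  because a union is at least as large as its largest part.

  Call step $a$ \emph{bad} if $\Phi_{a-1}$ is finite and
  $\Phi_a<\Phi_{a-1}/4$. Fix $p_1,\ldots,p_{a-1}$ with $\Phi_{a-1}$
  finite, and give each $v\in I^{r-a}$ the weight
  $\sum_i\varphi(|A^{a-1}_{(i,v)}|)$. The total weight is $\Phi_{a-1}$.
  If step $a$ is bad, then \eqref{eq:merge} fails for a set of $v$
  carrying more than half of the weight. By Lemma~\ref{lem:merge} and
  Markov's inequality, this has conditional probability at most
  $2b^2\delta=2b^{-4\kappa-1}$.

  For $a=r$ there is a single set $A^r$, and it contains $0$ exactly
  when $A$ meets $H_p$. Suppose $A\cap H_p=\emptyset$. Then
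  $A^r\ne\F_q$. Each $A^a_v$ has a translate inside $A^r$, so every
  $\Phi_a$ is finite. Since $1/\gamma=6b^{8\kappa+6}\le r/16$,
  \[
  \Phi_r\le\varphi(q-1)\le q^2b^{1/\gamma}\le b^{r/8}.
  \]
  On the other hand, if there are $j$ bad steps then, using
  $4\le b^{1/8}$,
  \[
  \Phi_r\ge b^{r/2}\,4^{-r}\,b^{-j}\ge b^{3r/8-j}.
  \]
  So $j\ge r/4$. By a union bound over the set of bad steps, this has
  probability at most
  \[
  2^r\bigl(2b^{-4\kappa-1}\bigr)^{r/4}=(32/b)^{r/4}\,b^{-\kappa r}
  \le b^{-\kappa r}. \qedhere
  \]
\end{proof}

\section{A Restriction that Shortens Terms}\label{sec:restrict}

A \emph{restriction} $\rho$ from $V_m$ to $V_{m'}$ picks distinct
\emph{free} variables $u_e\in V_m$, one for each $e\in V_{m'}$, and sets
every other variable to $0$ or $1$. For $T\subseteq V_{m'}$, let
$\rho(T)\subseteq V_m$ consist of the variables set to $1$ together with
the $u_e$ for $e\in T$. A function $F$ on the variables $V_m$ restricts
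to the function $F^\rho(T)=F(\rho(T))$ on the variables $V_{m'}$.

We say that $F$ has \emph{type} $(w,t,K)$ if there are a DNF for $F$
and a set $J$ of at most $K$ variables such that every term has at most
$w$ literals, of which at most $t$ are on variables outside $J$. A
function of type $(w,0,K)$ is a $K$-junta.

\begin{lemma}\label{lem:round}
  Let $1\le t\le w\le K$ and $K\ge6$. Let $b\ge2^{16}$ be odd, let
  $1\le L\le b$, and suppose $\log m\ge b^{300K}$. Put
  \[
  m'=\bigl\lceil m^{1/(200K^2)}\bigr\rceil,\qquad K'=K^{2w+5}.
  \]
  Let $\mathcal F$ be a family of at most $m^K$ functions of type
  $(w,t,K)$ on the variables $V_m$. Then there are a restriction $\rho$
  from $V_m$ to $V_{m'}$ and a positive integer $\lambda\le m/m'$ with
  the following properties, for all $T\subseteq V_{m'}$, $g\in V_{m'}$
  and $k\ge1$.
  \begin{enumerate}
  \item If $g\in\Sigma_k(T)$, then $\lambda g\in\Sigma_{4k}(\rho(T))$.
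  \item If $\lambda g\in\Sigma_L(\rho(T))$, then $g\in\Sigma_L(T)$.
  \item For every $F\in\mathcal F$, the function $F^\rho$ has type
    $(w,t-1,K')$.
  \end{enumerate}
\end{lemma}

It is important that $m'$ and $K'$ do not depend on $L$ or $b$. This
will let us fix the number of restrictions first and choose $L$
afterwards. The rest of this section proves the lemma.

\paragraph{\textbf{Parameters}}
Let $r=\lfloor\log m/(3\log b)\rfloor$. Then $r\ge b^{200K}$, and
$b^{3r}\le m$ and $4m\le b^{4r}$. Since $m'\le2b^{r/(50K^2)}$, we get
\begin{equation}\label{eq:small}
  4bm'\le b^{2+r/(50K^2)}\le b^{r/(36K^2)}.
\end{equation}
By Bertrand's postulate choose a prime $q$ with $2bm'<q\le4bm'$. Then
$q\le b^{r/32}$ and $q>m'\ge b^{3r/(200K^2)}\ge b^{91K}$. Hence
Lemma~\ref{lem:agree} applies with $\kappa=13K$. Finally let
$\lambda=b^{2r}$ and $Q=36K$. Note that
$\lambda m'\le\lambda q\le b^{3r}\le m$.

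We identify a point $(x,y)$ of $U=I^r\times\F_q$ with the integer
\[
\sum_{a=1}^r x_a\,b^{2(a-1)}+y\lambda,
\]
where $y$ is represented in $\{0,\ldots,q-1\}$. Distinct points give
distinct integers, all strictly between $-\lambda$ and $q\lambda$. So
every point of $U$ except $(0,0)$ is a variable in $V_m$. The integer
$-q\lambda$ is a variable outside $U$.

\paragraph{\textbf{The random restriction}}
Choose vectors $x^e\in I^r$, for $e\in V_{m'}$, uniformly and
independently, conditioned on the event that any $Qt$ or fewer of them
are linearly independent over $\F_q$. This event has probability at
least $1/2$. Indeed, the span of $j-1$ vectors projects injectively to
some $j-1$ coordinates, so it contains at most $b^{j-1}$ points of
$I^r$. By \eqref{eq:small} and $Qt\le36K^2$, the probability of a
dependence is at most
\[
\sum_{j=1}^{Qt}(2m')^j\,b^{j-1-r}\le(4bm')^{Qt}\,b^{-r-1}\le\frac1b .
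\]
Independently of these vectors, choose $p\in\F_q^r$ uniformly. The
restriction $\rho$ is defined as follows.
\begin{itemize}
\item The free variables are $u_e=(x^e,\,p\cdot x^e+e)$, for
  $e\in V_{m'}$.
\item The variables in $H_p$, and the variable $-q\lambda$, are set to
  $1$.
\item All other variables are set to $0$.
\end{itemize}
The integers $-m',\ldots,m'+1$ are distinct modulo $q$. Therefore the
$u_e$ are distinct and lie outside $H_p$, and every variable in the
translate $H_p+(0,m'+1)$ is set to $0$.

Let $e_1,\ldots,e_{Qt}$ be distinct. Given the vectors $x^{e_i}$, which
are linearly independent, the values $p\cdot x^{e_i}$ are uniform and
independent. The conditioning at most doubles the probability of any
event. So for every $W\subseteq U^{Qt}$,
\begin{equation}\label{eq:uniform}
  \Pr\bigl[(u_{e_1},\ldots,u_{e_{Qt}})\in W\bigr]\le 2\,|W|/|U|^{Qt}.
\end{equation}

\paragraph{\textbf{Sums are preserved}}
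Parts 1 and 2 hold for every outcome of the random choices.

For part 1, let $e\in T$. The point $(-x^e,-p\cdot x^e)$ is a nonzero
point of $H_p$, so it is in $\rho(T)$. Adding it to $u_e$, as integers,
gives $y\lambda$ with $0\le y<2q$ and $y\equiv e\pmod q$. As $|e|<q$, we
have $y-e\in\{0,q,2q\}$. Adding at most two copies of $-q\lambda$ gives
$e\lambda$. Thus $e\lambda\in\Sigma_4(\rho(T))$, and part 1 follows.

For part 2, write $\lambda g$ as a sum of at most $L$ elements of
$\rho(T)$. Let $X\in\Z^r$ be the sum of the $x$-parts of the summands
that lie in $U$. Then $\sum_aX_ab^{2(a-1)}\equiv0\pmod{b^{2r}}$, and
$|X_a|<Lb\le b^2$ for all $a$. This forces $X_1=0$, then $X_2=0$, and so
on. Now divide the sum by $\lambda$ and reduce modulo $q$. If the free
variables among the summands are $u_{e_1},\ldots,u_{e_j}$, listed with
multiplicity, we get
\[
g\equiv p\cdot X+e_1+\cdots+e_j= e_1+\cdots+e_j\pmod q .
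\]
The two sides differ by at most $(L+1)m'<q$, so they are equal. Hence
$g\in\Sigma_L(T)$.

\paragraph{\textbf{Heavy and light terms}}
We show that part 3 holds with positive probability. For each
$F\in\mathcal F$ fix a DNF and a set $J$ witnessing its type. Group the
terms by their literals on $J$, and write
\[
F=\bigvee_\alpha\,(\alpha\wedge F_\alpha).
\]
Here $\alpha$ ranges over at most $(2K+1)^w$ terms on $J$, and
$F_\alpha$ is a DNF on the other variables whose terms have at most $t$
literals. Call the $F_\alpha$ \emph{pieces}. Over all of $\mathcal F$
there are at most $m^{2K}\le b^{8Kr}$ pieces.

Consider one piece. A term of it is \emph{full} if it has exactly $t$
literals, all on variables in $U$. For a term $\sigma$ with $t-1$
literals and a bit $\beta$, define the \emph{link}
\[
A(\sigma,\beta)=\{u\in U:\ \sigma\wedge[u=\beta]\text{ is a full term of
  the piece}\},
\]
where $[u=\beta]$ is the literal saying that the variable $u$ has value
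$\beta$. Single out one literal in each full term, so that the term is
written as $\sigma\wedge[u=\beta]$. Call the term \emph{heavy} if
$|A(\sigma,\beta)|\ge b^{r/2}$, and \emph{light} otherwise. None of this
depends on the random choices.

\paragraph{\textbf{Heavy terms become redundant}}
Each piece has at most $(4m)^t\le b^{4Kr}$ links, so there are at most
$b^{12Kr}$ links in all. Take a link of size at least $b^{r/2}$. If
$\beta=1$, apply Lemma~\ref{lem:agree} to the link. If $\beta=0$, apply
it to the translate of the link by $(0,-m'-1)$. In both cases, except
with probability $b^{-13Kr}$, the link contains a variable that $\rho$
sets to $\beta$. So this holds for all such links at once, except with
probability $b^{-Kr}$.

Suppose it does hold. Let $\sigma\wedge[u=\beta]$ be a heavy term all of
whose variables are free. The piece has another term
$\sigma\wedge[u'=\beta]$ in which $\rho$ sets $u'$ to $\beta$. That term
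restricts to $\sigma$. Hence the heavy term can be deleted from the
restricted piece without changing the function.

\paragraph{\textbf{Light terms meet a small set}}
A piece has at most $(2|U|)^{t-1}\cdot2\cdot b^{r/2}$ light terms.
Listing the variables of each in a fixed order gives a subset of $U^t$.
Since $|U|\ge b^r$, its density is at most $2^tb^{-r/2}$.

Suppose the piece has $Q$ light terms on pairwise disjoint sets of free
variables. These variables are $u_{e_1},\ldots,u_{e_{Qt}}$ for some
sequence of distinct elements of $V_{m'}$. By \eqref{eq:uniform} and
\eqref{eq:small}, this event has probability at most
\[
(2m')^{Qt}\cdot2\,\bigl(2^tb^{-r/2}\bigr)^Q
=2\,\bigl((4m')^t\,b^{-r/2}\bigr)^Q\le2b^{-Qr/4}=2b^{-9Kr}.
\]
So except with probability $2b^{-Kr}$ it happens for no piece. In that
case choose, in each piece $F_\alpha$, a maximal collection of light
terms on pairwise disjoint sets of free variables. Let $J_\alpha$ be the
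set of their variables. Then $|J_\alpha|\le Qt$, and every light term on
free variables has a variable in $J_\alpha$.

\paragraph{\textbf{Completing the proof}}
As $3b^{-Kr}<1$, we can fix $\rho$ so that both of the preceding
conclusions hold. After the deletions, every term of the restricted
piece $F_\alpha^\rho$ either has at most $t-1$ literals or is a light
term on free variables. Either way it has at most $t-1$ literals outside
$J_\alpha$. Let $J'$ consist of the free variables of $J$ and of all the
sets $J_\alpha$. Since $K\ge6$,
\[
|J'|\le K+(2K+1)^w\cdot36K^2\le K^{2w+5}=K'.
\]
No term has become longer. So $F^\rho$ has type $(w,t-1,K')$, and
Lemma~\ref{lem:round} is proved. \qed

\section{The Lower Bound for Commutative Monoids}\label{sec:lower}

\paragraph{\textbf{Sumsets}}
Applying Lemma~\ref{lem:round} repeatedly turns the gates of a circuit
into juntas, one level at a time. For integers $c\ge6$ and $d\ge1$ put
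\[
K_0=c,\qquad K_{j+1}=2^{2^{K_j^2}},\qquad
D=K_0+\cdots+K_{d-1},\qquad L=2\cdot4^D .
\]

\begin{theorem}\label{thm:sumset}
  If $m\ge K_{d+2}$, then no circuit of depth $d$ and size at most $m^c$
  computes the set $\Sigma_L(S)\cap V_m$ from the set
  $S\subseteq V_m$.
\end{theorem}

\begin{proof}
  Suppose there is such a circuit, and write $m_0$ for the given value
  of $m$. Let $b=2^{16}L+1$. Since $D\le K_d$, we have $b\le2^{5K_d}$,
  and therefore
  \begin{equation}\label{eq:large}
    \log m_0\ge2^{K_{d+1}^2}\ge2^{1501K_d^2}\ge K_d\,b^{300K_d}.
  \end{equation}
  We apply Lemma~\ref{lem:round} $D$ times, always with these values of
  $b$ and $L$. The current parameters $m$ and $K$ will always satisfy
  $K\le K_d$ and $m_0^c\le m^K$. The second inequality holds initially
  with $K=K_0$. It is preserved because $m^K\le(m')^{200K^3}$ and
  $200K^3\le K'$. Thus the circuit always has at most $m^K$ gates, and
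  by \eqref{eq:large} we always have $\log m\ge b^{300K_d}$. So the
  numerical hypotheses of the lemma hold throughout.

  We claim that after $K_0+\cdots+K_{j-1}$ restrictions all gates of
  depth at most $j$ are $K_j$-juntas, and that we may take $K=K_j$. For
  $j=0$ this is clear. Assume it for some $j<d$. An OR gate of depth
  $j+1$ is now a disjunction of $K_j$-juntas, so it has type
  $(K_j,K_j,K_j)$. So does the negation of an AND gate of depth $j+1$.
  Apply the lemma to the family of these functions with $w=K_j$,
  successively for $t=K_j,K_j-1,\ldots,1$. At the end they have type
  $(K_j,0,K)$, where
  \[
  K=K_j^{(2K_j+5)^{K_j}}\le K_{j+1}.
  \]
  Gates of smaller depth remain juntas. Raising $K$ to $K_{j+1}$ proves
  the claim for $j+1$.

  Let $\rho$ be the composition of all $D$ restrictions, and let $V_m$
  be the final set of variables. Let $g\in V_{m_0}$ be the product of
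  the $D$ multipliers $\lambda$, and let $F$ be the output that tests
  whether $g\in\Sigma_L(S)$. By the claim, $F^\rho$ is a $K_d$-junta.
  Part 2 of the lemma, used $D$ times, shows that $F^\rho(\emptyset)=0$,
  because $1\notin\Sigma_L(\emptyset)$. Part 1, used $D$ times, shows
  that $F^\rho(T)=1$ whenever $1\in\Sigma_2(T)$, because $2\cdot4^D=L$.

  The sets $\{s,1-s\}$ for $2\le s\le m$ are pairwise disjoint, and
  there are more than $K_d$ of them. So one of them, say $T$, contains
  no variable on which $F^\rho$ depends. Then
  $1=F^\rho(T)=F^\rho(\emptyset)=0$, a contradiction.
\end{proof}

\paragraph{\textbf{From sumsets to cyclic monoids}}
A submonoid puts no limit on the number of summands. We enforce a limit
by adding a large offset to each generator.

\begin{lemma}\label{lem:offset}
  Let $P=(L+3)m$ and $n\ge(L+2)^2m$. For $S\subseteq V_m$ let
  $\widehat S=\{P\}\cup(P+S)$, which is a subset of $\{1,\ldots,n\}$. For
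  every $g\in V_m$, we have $g\in\Sigma_L(S)$ if and only if
  $LP+g\in\ang{\widehat S}$ in $C_n$.
\end{lemma}

\begin{proof}
  Since $0<LP+g<n$, truncation plays no role. A sum of more than $L$
  elements of $\widehat S$ is at least $(L+1)(P-m)=LP+2m$. A sum of
  fewer than $L$ elements is at most $(L-1)(P+m)=LP-4m$. So a sum equal
  to $LP+g$ has exactly $L$ terms. Such a sum exists precisely when $g$
  is a sum of $L$ elements of $S\cup\{0\}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
  Fix $a\ge1$ and $0<\varepsilon\le1/2$. Suppose a circuit of size at
  most $n^a$ decides whether $g\in\ang S$, for all $g\in C_n$ and all
  $S\subseteq C_n$ with $|S|\le n^\varepsilon$. Then its depth is at
  least $\frac13\log^*n-O(1)$, where the constant depends on $a$ and
  $\varepsilon$. In particular, $\CGM$ for commutative monoids is not in
  $\AC^0$.
\end{theorem}

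\begin{proof}
  We may assume that $n$ is large and that the depth $d$ is at least
  $1$. Let $m=\lfloor n^\varepsilon/3\rfloor$. There is an integer
  $c\ge6$, depending only on $a$ and $\varepsilon$, with
  $2m\cdot n^a\le m^c$. Define $K_j$ and $L$ from $c$ and $d$ as above.

  Suppose $m\ge K_{d+2}$. Then $L+2\le\log m$ by \eqref{eq:large}, so
  $(L+2)^2m\le m^2\le n$ and Lemma~\ref{lem:offset} applies. Also
  $|\widehat S|\le2m+1\le n^\varepsilon$, and each bit of $\widehat S$
  is a constant or a bit of $S$. Take one copy of the circuit for each
  query $LP+g$ with $g\in V_m$. Together these copies compute
  $\Sigma_L(S)\cap V_m$ in depth $d$ and size at most $m^c$. This
  contradicts Theorem~\ref{thm:sumset}.

  Hence $m<K_{d+2}$. Since $K_j^2\le2^{K_j}$, we have
  $\log^*K_{j+1}\le\log^*K_j+3$. Therefore
  \[
  \log^*n-1\le\log^*m\le3(d+2)+\log^*c,
  \]
  which is the required bound. For the last statement, fix the table of
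  $C_n$ in a circuit for the general problem.
\end{proof}

\paragraph{\textbf{Other classes of semigroups}}
A \emph{pseudovariety} is a class of finite semigroups closed under
finite direct products, subsemigroups and quotients. The \emph{index} of
an element $x$ is the least $i\ge1$ such that $x^i=x^j$ for some $j>i$.

\begin{corollary}\label{cor:variety}
  If the semigroups of a pseudovariety contain elements of arbitrarily
  large index, then its Cayley membership problem is not in $\AC^0$.
\end{corollary}

\begin{proof}
  If $x$ has index at least $n$, then $x^j\mapsto\min(j,n)$ is a
  homomorphism from the semigroup generated by $x$ onto
  $C_n\setminus\{0\}$. So the pseudovariety contains $C_n\setminus\{0\}$
  for every $n$. The instances of Lemma~\ref{lem:offset} lie in these
  semigroups.
\end{proof}

\paragraph{\textbf{The Dynamic Setting}}
The hard instances above all use one table, and their generating sets
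are small. This is what we need for a dynamic lower bound.

\begin{theorem}\label{thm:dyn}
  For every fixed $\varepsilon>0$, there is no deterministic or
  randomized $\DynAC^0$ algorithm for membership in the monoids $C_n$
  that supports $n^\varepsilon$ insertions per step. This holds for
  nonuniform algorithms with arbitrary initial data of polynomial size.
\end{theorem}

\begin{proof}
  We may assume $\varepsilon\le1/2$. Fix the initial data for
  $S=\emptyset$, insert $\widehat S$ in a single step, and ask the query
  $LP+g$. If the batch is a list, it consists of $P$ and one entry for
  each $s\in V_m$, namely $P+s$ if $s\in S$ and $P$ otherwise. For a
  deterministic algorithm this gives circuits of constant depth and
  polynomial size for the instances used in Theorem~\ref{thm:main}. The
  bounds on their depth and size do not depend on $L$, so the same
  contradiction follows.

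  For a randomized algorithm, take $O(n)$ independent copies of the
  initial data and the random bits. By a Chernoff bound and a union
  bound, some choice of these makes at least $3/5$ of the copies correct
  on every input. Approximate majority is in $\AC^0$ \cite{Ajt,AB}, so we
  again obtain deterministic circuits of constant depth and polynomial
  size.
\end{proof}

\section{Arbitrary Changes for Groups of Bounded Derived Length}
\label{sec:groups}

We finish by showing that abelian groups behave differently. Fix $\ell$,
and let $G$ be a group of order $n$ with derived series
$G=G_0\ge G_1\ge\cdots\ge G_\ell=1$.

\paragraph{\textbf{Preprocessing}}
In polynomial time we compute all powers of all elements and the derived
series. For each $G_i/G_{i+1}$ we compute coset representatives,
coordinates with respect to a decomposition into cyclic groups, and the
kernels of its at most $n$ characters. The circuits below have these
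tables built in.

We use that $\AC^0$ circuits can list a subset of polylogarithmic size
in increasing order \cite{AB,FKPS}. They can also add and multiply
polylogarithmically many integers with polylogarithmically many bits
\cite{HAB}.

\begin{lemma}\label{lem:dual}
  Given $S\subseteq G_i$, the subgroup $\ang SG_{i+1}$ can be computed
  in $\AC^0$.
\end{lemma}

\begin{proof}
  A subgroup of a finite abelian group is the intersection of the
  character kernels containing it. So $g\in G_i$ lies in $\ang SG_{i+1}$
  if and only if, for each character $\chi$ of $G_i/G_{i+1}$ with
  $\chi(g)\ne1$, some $s\in S$ has $\chi(s)\ne1$. This is an AND of at
  most $n$ ORs.
\end{proof}

\begin{lemma}\label{lem:product}
  The product of $O(\log n)$ elements of $G$ can be computed in $\AC^0$.
\end{lemma}

\begin{proof}
  Let $x_1,\ldots,x_k\in G_i$. By adding coordinates we find, for all
  $j$ in parallel, the stored representative $t_j$ of the coset
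  $x_1\cdots x_jG_{i+1}$. Put $t_0=1$ and $y_j=t_{j-1}x_jt_j^{-1}$. Then
  $y_j\in G_{i+1}$ and $x_1\cdots x_k=y_1\cdots y_k\,t_k$. This reduces
  a product in $G_i$ to one in $G_{i+1}$, and $\ell$ such reductions
  suffice.
\end{proof}

\begin{lemma}\label{lem:transversal}
  Given $S\subseteq G_i$, we can compute in $\AC^0$ the index of
  $\ang S\cap G_{i+1}$ in $\ang S$, and a transversal for it that
  contains $1$.
\end{lemma}

\begin{proof}
  Order the elements of $G$. By Lemma~\ref{lem:dual} we find, in
  parallel, all $s\in S$ that are not in
  $\ang{\{s'\in S:s'<s\}}G_{i+1}$. Call them $a_1<\cdots<a_k$. They
  generate $\ang S$ modulo $G_{i+1}$. Each of them at least doubles the
  subgroup generated so far, so $k\le\log n$.

  Next we find the least $o_j\ge1$ with
  $a_j^{o_j}\in\ang{a_1,\ldots,a_{j-1}}G_{i+1}$. Since $G_i/G_{i+1}$ is
  abelian, the products $a_1^{e_1}\cdots a_k^{e_k}$ with $0\le e_j<o_j$
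  form a transversal. So the index is $\prod_jo_j\le n$.

  List the elements $a_j^{2^h}$ with $2^h<o_j$. As $o_j\ge2$, the list
  has $\sum_j\lceil\log o_j\rceil\le2\log n$ entries. Its subproducts
  meet every coset. We evaluate all of these at most $n^2$ subproducts
  by Lemma~\ref{lem:product}, and keep the first one in each coset,
  starting with the empty product.
\end{proof}

Together these lemmas give the result of this section.

\begin{theorem}\label{thm:groups}
  After polynomial-time preprocessing of the tables, the following can
  be computed in $\AC^0$.
  \begin{enumerate}
  \item The subgroup $\ang S$, for a subset $S$ of a solvable group of
    derived length at most $\ell$, where $\ell$ is fixed.
  \item Whether $\ang{S}$ and $\ang{S'}$ are isomorphic, for subsets $S$
    and $S'$ of two abelian groups.
  \end{enumerate}
  Hence both problems have deterministic $\DynAC^0$ algorithms that
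  support any number of insertions and deletions per step.
\end{theorem}

\begin{proof}
  Let $H=\ang S$ and $S_0=S$. Suppose $S_i$ generates $H\cap G_i$.
  Lemma~\ref{lem:transversal} gives a transversal $T_i$ of
  $H\cap G_{i+1}$ in $H\cap G_i$. By Schreier's lemma \cite{Ser},
  $H\cap G_{i+1}$ is generated by
  \[
  S_{i+1}=\{\,t\,s\,{t'}^{-1}: t,t'\in T_i,\ s\in S_i\}\cap G_{i+1}.
  \]
  This set is computable in $\AC^0$. After $\ell$ rounds we output
  $H=T_{\ell-1}\cdots T_1T_0$.

  For the second part, let $n$ bound the orders of both groups. Abelian
  groups of order at most $n$ are isomorphic exactly when their
  subgroups of $k$th powers have equal orders for all $1\le k\le n$. A
  criterion of this kind is also used in \cite{ADKSVV}. These subgroups
  are generated by the $k$th powers of the generators, and
  Lemma~\ref{lem:transversal} computes their orders.

  The dynamic algorithms store only the generating sets, and they run
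  these circuits after each step.
\end{proof}

\end{document}
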